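# An Inverse-Square Law, with One Exceptional Correlation, for Finite Constellations on the Gaussian Channel with Two-sided State Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the real Gaussian channel with one state known non-causally at the transmitter and another known at the receiver. The states and the noise are jointly Gaussian and nondegenerate. The input has power at most $P$ and a prescribed correlation $\rho\in(-1,1)$ with the transmitter's state. Anzabi-Nezhad, Hodtani and Molavi Kakhki found the capacity of this channel. We determine how closely it can be approached when the input is restricted to $m$ freely chosen real points. For every fixed $\rho$ except one explicit value, the least possible loss is
$$(1+o(1))\,\frac{\sqrt3\,\pi P}{4N_0m^2}\quad\text{nats as } m\to\infty,$$
where $N_0$ is the variance of the noise given both states. The same law holds for Costa's dirty paper channel at every positive interference power. At the exceptional correlation the loss is $e^{-\Theta(m)}$, as it is for every $\rho$ when the receiver knows both states. The converse rests on a stability theorem for dirty paper coding with a sharp constant.

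## I. Introduction

Gel'fand and Pinsker [2] found the capacity of a channel whose state is known in advance to the transmitter. Costa [3] showed that additive Gaussian interference known in this way costs nothing, and Cover and Chiang [4] treated state information at both ends. Anzabi-Nezhad, Hodtani and Molavi Kakhki [1] evaluated the two-sided Gaussian case, with states correlated with the noise and with the input. The optimal inputs in [1] and [3] are Gaussian. This paper asks how far those theorems extend to finite constellations.

### Motivations

*First motivation.* It is remarked in [1], on the basis of its Lemma 3, that prescribing the input-state correlation leaves the input distribution free. This is true only within a range. For example, a uniform input cannot have correlation above $\sqrt{3/\pi}$ with a Gaussian state. The restriction does not affect the capacity theorem of [1], but it raises a question: at a given correlation, how much rate does a non-Gaussian input lose? A transmitter with a digital-to-analog converter has only finitely many input values, so this is the natural case to study.

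*Second motivation.* The converse in [1] reveals the transmitter's state to the receiver, and the resulting bound is tight. Knowledge about the noise, called "re-cognition" there, is therefore equally valuable at either end. We ask how accurately this equivalence survives with a finite constellation.

### This Work

We find the exact leading term of the loss caused by an $m$-point constellation, for every correlation in $(-1,1)$ except one value $\rho^\dagger$. The loss has order $m^{-2}$, and quantizing a Gaussian input symbol by symbol attains the leading constant. Revealing the state to the receiver gives only an exponentially small lower bound on the loss, so a different converse is needed. We obtain it by showing that every nearly optimal input is, outside an event of small probability, close in mean square to a variable with a nearly Gaussian density. At $\rho^\dagger$ we construct constellations with exponentially small loss.

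### Paper Organization

Section II reviews earlier results. Section III defines the channel and derives the theorem from four lemmas. Section IV gives corollaries, and Section V concludes. The lemmas are proved in the Appendix. Logarithms are natural, $\phi_{\sigma^2}$ is the $\mathcal N(0,\sigma^2)$ density, and $\mathrm{KL}$ is relative entropy.

## II. A Review of Previous Related Works

### A. Cover-Chiang Theorem

Suppose $S_1$ is known non-causally at the transmitter and $S_2$ at the receiver. The capacity of a memoryless channel is then [4]
$$\sup_{p(u,x|s_1)}\big[I(U;Y,S_2)-I(U;S_1)\big].\tag{1}$$
As in [1], we take (1), with the input constraints imposed, as the capacity for continuous alphabets. By the usual single-letter converse, upper bounds on (1) apply to block codes that meet the moment constraints on average over the block.

### B. Costa's Theorem and Its Two-sided Extension

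Costa's channel has capacity $\frac12\log(1+P/N)$ at every interference power [3]. Inputs correlated with the interference arise, for example, in state masking [5]. For the channel defined in Section III, with no restriction on the input alphabet, the theorem of [1] gives
$$C=\frac12\log\Big(1+\frac PN(1-\rho^2)\,e^{2I(S_1S_2;Z)}\Big).\tag{2}$$

### C. Finite Constellations

For the Gaussian channel without state, Wu and Verdú [6] showed that suitable $m$-point constellations have exponentially small loss, far below that of a quantized Gaussian input. Ma, Wu and Yang [7] proved that the decay is no faster than exponential.

Gariby, Erez and Shamai [8] studied achievable rates for dirty paper coding with PAM inputs. Farmanbar and Khandani [9] studied finite inputs with causally known discrete interference. We know of no earlier lower bound of polynomial order in $m$ on the loss for Costa's channel with an optimized constellation.

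### D. Panter-Dite Formula

Let $D_m$ be the least mean square error of an $m$-level quantizer for $\mathcal N(0,P)$. Then [10], [11, Theorem 6.2]
$$\lim_{m\to\infty}m^2D_m=\frac1{12}\Big(\int\phi_P^{1/3}\Big)^3=\frac{\sqrt3\,\pi}{2}P.\tag{3}$$

## III. Capacity Theorem for Finite Constellations

### A. Definition of the Channel

The model has four properties (FC stands for finite constellation).

**FC.1** The triples $(S_1,S_2,Z)$ are i.i.d. in time, zero mean and jointly Gaussian. They have variances $Q_1,Q_2,N$ and a nonsingular covariance matrix. The output is $Y=X+S_1+S_2+Z$. The state $S_2$ may be absent, in which case it is deleted from all formulas and its correlations are set to zero.

**FC.2** A *scheme* is a pair $(U,X)$ with $\mathbb EX^2<\infty$ that satisfies the Markov chain $(U,X)\to S_1\to(S_2,Z)$. This chain combines the Markov conditions of [1]. The alphabet of $U$ is any standard Borel space. The *rate* of the scheme is $R=I(U;Y,S_2)-I(U;S_1)$, and its *loss* is $\Delta=C-R$.

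**FC.3** For a fixed $\rho\in(-1,1)$, a scheme is *admissible* if
$$\mathbb EX^2\le P,\qquad \mathbb E[XS_1]=\rho\sqrt{Q_1\,\mathbb EX^2}.$$

**FC.4** The input lies in a set $\mathcal A\subset\mathbb R$ of at most $m$ points. The set may be optimized, but it does not vary with the state or with time.

Let $C_m$ be the supremum of $R$ under FC.1-FC.4. Let $\overline C_m$ be the supremum of $I(X;Y|S_1,S_2)$ under the same conditions. It corresponds to a receiver that knows both states.

*Normal form.* Write $Z=c_1S_1+c_2S_2+W$ with $W$ independent of $(S_1,S_2)$, and put $S=S_1/\sqrt{Q_1}$. The receiver can subtract $(1+c_2)S_2$ while keeping $S_2$. We may therefore take
$$Y=X+bS+W,\tag{4}$$
where $W\sim\mathcal N(0,N_0)$ is independent of $(U,X,S,S_2)$, and
$$N_0=Ne^{-2I(S_1S_2;Z)},\qquad b=\sqrt{Q_1}+\sqrt N\,\frac{\rho_{S_1Z}-\rho_{S_1S_2}\rho_{S_2Z}}{1-\rho_{S_1S_2}^2}.$$
Define
$$a=\rho\sqrt P,\quad P_0=P(1-\rho^2),\quad \alpha=\frac{bP_0-aN_0}{P_0+N_0},\quad \lambda=b-\alpha=\frac{N_0(a+b)}{P_0+N_0}.\tag{5}$$
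Then $C=\frac12\log(1+P_0/N_0)$.

Let $\gamma$ be the Gaussian law of $(X,S,S_2,Y)$ in which $X-aS\sim\mathcal N(0,P_0)$ is independent of $(S,S_2,W)$. With $U=X+\alpha S$, this is the optimal scheme of [1]. The coefficient $\alpha$ vanishes at exactly one correlation $\rho^\dagger\in(-1,1)$, given by
$$\frac{\rho^\dagger}{1-(\rho^\dagger)^2}=\frac{b\sqrt P}{N_0}.\tag{6}$$

*Basic relations.* We write $\mathsf P$ for the law induced by a scheme. Given $S$, the state $S_2$ is independent of $(U,X,Y)$. Hence $I(X;Y|S_1,S_2)=I(X;Y|S)$. When $I(U;S)<\infty$, expanding $I(U;S,Y,S_2)$ in two ways gives
$$R=I(U;Y|S)-I(U;S|Y,S_2)\le I(X;Y|S).\tag{7}$$
Otherwise $R=-\infty$, since $I(U;Y,S_2)$ is finite. In particular, $C_m\le\overline C_m$.

Since $\gamma_{Y|S}=\mathcal N((a+b)S,P_0+N_0)$, expanding the relative entropy gives
$$I(X;Y|S)=C-\mathrm{KL}(\mathsf P_{Y|S}\|\gamma_{Y|S}\mid\mathsf P_S)+\frac{\mathbb E(X-aS)^2-P_0}{2(P_0+N_0)}.\tag{8}$$
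This identity holds for every law of $(X,S)$ with finite second moments, whether or not $S$ is Gaussian.

Every admissible scheme with $I(X;Y|S)$ sufficiently close to $C$ satisfies
$$\mathbb E(X-aS)^2\le P_0.\tag{9}$$
To see this, put $p=\mathbb EX^2$. The Gaussian entropy bound gives $I(X;Y|S)\le\frac12\log(1+p(1-\rho^2)/N_0)$, so $p$ is close to $P$. Then
$$\mathbb E(X-aS)^2-P_0=(\sqrt p-\sqrt P)(\sqrt p+\sqrt P-2\rho^2\sqrt P)\le0.$$

Finally, for any scheme satisfying (9), identity (8), data processing and Pinsker's inequality give
$$\|p_{X+W}-\phi_{P+N_0}\|_1\le\sqrt{2\,(C-I(X;Y|S))}\le\sqrt{2\Delta}.\tag{10}$$

### B. The Capacity Loss of the Channel

**Theorem.** *Fix the parameters of the channel FC.1-FC.4 and let $m\to\infty$.*

*(a) If $\rho\ne\rho^\dagger$, then*
$$\lim_{m\to\infty}m^2\,(C-C_m)=\frac{\sqrt3\,\pi}{4}\,\frac{P}{N_0}=\frac{\sqrt3\,\pi}{4}\,\frac PN\,e^{2I(S_1S_2;Z)}.\tag{11}$$

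*(b) If $\rho=\rho^\dagger$, there are $c,c'>0$ such that $e^{-c'm}\le C-C_m\le e^{-cm}$ for all large $m$.*

*(c) For every $\rho\in(-1,1)$, there are $c,c'>0$ such that $e^{-c'm}\le C-\overline C_m\le e^{-cm}$ for all large $m$.*

**Proof of Theorem.** We use four lemmas. Throughout, $G$ denotes a standard normal variable.

**Lemma 1. An achievable rate for a prescribed input law.** *Let $\mathbb E\psi(G)^2=P$. Put $r=\mathbb E[G\psi(G)]/\sqrt P$ and $D=P(1-r^2)$. If $D<P_0$, there is an admissible scheme whose input is distributed as $\psi(G)$ and whose loss is at most $\frac12\log(1+D/N_0)$.*

*Proof.* See Appendix A.

**Lemma 2. Stability of dirty paper coding.** *Let $\alpha\ne0$. Consider a sequence of schemes $(U_n,X_n)$, with arbitrary input alphabets, that satisfy (9) and have losses $\Delta_n\to0$. On possibly enlarged probability spaces, there are variables $X_n^*$ and events $\mathcal G_n$ such that:*

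- *$\mathsf P(\mathcal G_n)\to1$;*
- *the law of $X_n^*$ tends to $\mathcal N(0,P)$ in total variation;*
- *$\mathbb E[(X_n-X_n^*)^2\mathbf 1_{\mathcal G_n}]\le(2N_0+o(1))\,\Delta_n$.*

*Proof.* See Appendix B.

**Lemma 3. A robust quantization bound.** *Suppose $|\mathcal A_m|\le m$, $\mathsf P(\mathcal G_m)\to1$, and the law of $X_m^*$ tends to $\mathcal N(0,P)$ in total variation. Then*
$$\liminf_{m\to\infty} m^2\,\mathbb E[\operatorname{dist}(X_m^*,\mathcal A_m)^2\mathbf 1_{\mathcal G_m}]\ge\frac{\sqrt3\,\pi}{2}P.$$

*Proof.* See Appendix C.

**Lemma 4. Exponential bounds.** *For each fixed channel there are $c,c'>0$ such that $e^{-c'm}\le C-\overline C_m\le e^{-cm}$ for all large $m$. If $\alpha=0$, then also $C-C_m\le e^{-cm}$ for all large $m$.*

*Proof.* See Appendix D.

Parts (b) and (c) follow from Lemma 4 and $C_m\le\overline C_m$.

For (a), let $\psi$ be an optimal $m$-level quantizer of $G$, rescaled to power $P$. Then $1-r^2=\min_t\mathbb E(G-t\psi(G))^2\le D_m/P$. Lemma 1 gives
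$$C-C_m\le\tfrac12\log(1+D_m/N_0)\qquad\text{whenever }D_m<P_0.\tag{12}$$
With (3), this is the upper bound in (11).

For the lower bound, choose admissible schemes on $m$-point sets $\mathcal A_m$ with losses $\Delta_m\le C-C_m+m^{-3}$. These losses tend to zero by (12), so (9) holds for large $m$ and Lemma 2 applies. Since $|X_m-X_m^*|\ge\operatorname{dist}(X_m^*,\mathcal A_m)$, Lemma 3 gives
$$\liminf_{m\to\infty} 2N_0\,m^2\Delta_m\ge\frac{\sqrt3\,\pi}{2}P.$$
This proves (11). ∎

**Remark 1.** The constant $2N_0$ in Lemma 2 is the best possible, because a smaller one would contradict (12).

**Remark 2.** The optimal scheme sends $X=U-\alpha S$, and $S$ remains continuous given $U$. When $\alpha\neq0$, a finite constellation must approximate this line by a staircase. Lemma 2 shows that, to leading order, the approximation error costs as much as additional noise. When $\alpha=0$, the line is horizontal and no staircase is needed.

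## IV. Interpretations of the Capacity Theorem

### A. The Effect of the Interference and of the Correlation

**Corollary 1.** *Consider Costa's channel, with power constraint $P$, noise variance $N$, any fixed interference power $Q_1>0$, and no correlation constraint. Its best $m$-point constellation has capacity*
$$\frac12\log\Big(1+\frac PN\Big)-\frac{\sqrt3\,\pi P}{4Nm^2}+o(m^{-2}).$$

*Proof.* Take $a=0$, so that $\alpha=\sqrt{Q_1}P/(P+N)\ne0$. Condition (9) is now the power constraint itself. The converse above uses no other constraint, and (12) gives achievability. ∎

At $Q_1=0$ the loss is exponentially small [6]. Arbitrarily weak known interference therefore raises the number of points needed for loss $\epsilon$ from $\Theta(\log(1/\epsilon))$ to $\Theta(\epsilon^{-1/2})$.

The limit in (11) does not depend on $\rho$, except that it drops to zero at $\rho^\dagger$. For example, take $P=Q_1=N=1$, with no $S_2$ and with $Z$ independent of $S_1$. The loss is asymptotically about $1.36/m^2$ at every correlation in $(-1,1)$ other than $(\sqrt5-1)/2$. In each case the loss is measured from the capacity (2) at the same correlation.

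### B. The Effect of Re-cognition

Corollaries 4 and 5 of [1] give the same capacity whether a state correlated with the noise is known at the transmitter or at the receiver. Finite constellations separate the two cases.

**Corollary 2.** *Suppose there is a single state, jointly Gaussian with the noise, with variance $Q>0$ and correlation $\varrho\in(-1,1)$ with the noise. Assume $\sqrt Q+\varrho\sqrt N\ne0$, and let the input be uncorrelated with the state. If only the transmitter knows the state, the least $m$-point loss is*
$$(1+o(1))\,\frac{\sqrt3\,\pi P}{4N(1-\varrho^2)m^2}.$$
*If only the receiver knows it, the least loss is $e^{-\Theta(m)}$.*

*Proof.* The first case is part (a) with $\rho=0$ and $b\ne0$. The second reduces to a Gaussian channel without state, which is covered by [6] and [7]. ∎

### C. Equally Spaced Constellations

**Corollary 3.** *Assume FC.1-FC.3 and $\rho\ne\rho^\dagger$.*

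*(i) For inputs in the grid $d\mathbb Z$, the least loss is $(1+o(1))\,d^2/(24N_0)$ as $d\to0$.*

*(ii) For $m$ equally spaced points, with the spacing, offset and probabilities optimized, the least loss is $\Theta(m^{-2}\log m)$.*

*Proof.* See Appendix E.

## V. Conclusion

With an $m$-point input, the capacity found in [1] is approached at the rate $m^{-2}$, with the constant in (11), at every correlation in $(-1,1)$ except $\rho^\dagger$. At $\rho^\dagger$ it is approached exponentially fast. These statements concern fixed channel parameters and one-dimensional constellations. We have not determined the exact exponent at $\rho^\dagger$, or the behavior when $\rho$ tends to $\rho^\dagger$ as $m$ grows.

## VI. Appendix

### Appendix A. Proof of Lemma 1

We use Costa's scheme and treat the nonlinear part of $\psi$ as noise. Bounding its rate by second moments is a standard argument; compare [12].

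Let $G'$ be standard normal and independent of $(S,S_2,W)$. The condition $D<P_0$ means $r^2>\rho^2$, so we may put
$$G=\frac\rho rS+\sqrt{1-\frac{\rho^2}{r^2}}\,G',\qquad X=\psi(G)=r\sqrt P\,G+\Xi.$$
Here $\mathbb E\,\Xi^2=D$. The variable $\Xi$ is a function of $G$ and is orthogonal to $G$. It is therefore orthogonal to every centered variable that is jointly Gaussian with $G$.

Thus $X=aS+X'+\Xi$, where $X'$ is a multiple of $G'$ with variance $P_0-D$. Since $\mathbb E[XS]=a$ and $\mathbb EX^2=P$, the input is admissible.

Put $\beta=(P_0-D)/(P_0+N_0)$ and $U=X'+\beta(a+b)S$. Then
$$U-\beta Y=(1-\beta)X'-\beta(\Xi+W),$$
which has second moment $(P_0-D)(N_0+D)/(P_0+N_0)$. Consequently
$$R\ge h(U|S)-h(U|Y)\ge h(X')-h(U-\beta Y)\ge\frac12\log\frac{P_0+N_0}{N_0+D}.$$
The right side equals $C-\frac12\log(1+D/N_0)$. ∎

### Appendix B. Proof of Lemma 2

We suppress the index $n$ where possible. We may assume that $X=x(U,S)$ is a deterministic function. Indeed, any further randomness can be represented by an independent variable and appended to $U$, and this does not increase the loss. Put
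$$K=(U,S_2),\qquad V=X+\alpha S.$$

**Step 1. The loss dominates a relative entropy.** Define a second law of $(K,S,Y)$ by
$$\mathsf Q=\mathsf P_{KY}\,\gamma_{S|Y,S_2}.$$
Under $\mathsf Q$, the state $S$ is a linear function of $(Y,S_2)$ plus a normal variable independent of $(K,Y)$. The variance $\sigma^2>0$ of this variable depends only on the channel.

Since $X=x(U,S)$, we have $I(U;Y|S)=I(X;Y|S)$. Also, the conditional law of $S_2$ given $(S,Y)$ is the same under $\mathsf P$ and $\gamma$. Hence (7), (8), (9) and the chain rule give
$$\begin{aligned}\Delta&\ge \mathrm{KL}(\mathsf P_{SS_2Y}\|\gamma_{SS_2Y})+I(U;S|Y,S_2)\\&\ge \mathrm{KL}(\mathsf P_{S|YS_2}\|\gamma_{S|YS_2}\mid\mathsf P_{YS_2})+I(U;S|Y,S_2)\\&=\mathrm{KL}(\mathsf P_{KSY}\|\mathsf Q).\end{aligned}\tag{13}$$
In particular, $\|\mathsf P_{KSY}-\mathsf Q\|_1\to0$.

Let $J(k)$ be the relative entropy between the laws of $(S,Y)$ given $K=k$ under $\mathsf P$ and under $\mathsf Q$. By (13), $\mathbb EJ(K)\le\Delta$.

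**Step 2. A local inequality.** Fix $k=(u,s_2)$ with $J(k)<\infty$. Under $\mathsf P$, the state then has a conditional density $\nu$. Put
$$t(s)=x(u,s)+bs,\qquad v(s)=x(u,s)+\alpha s=t(s)-\lambda s.$$

We claim that there is a positive function $\kappa(\delta)$, depending only on $N_0$, with $\kappa(\delta)\to1/(2N_0)$ as $\delta\to0$, that has the following property. If $A_j$ are disjoint Borel sets, on each of which both $t$ and $v$ have oscillation at most $\delta$, then
$$J(k)\ge\kappa(\delta)\sum_j\nu(A_j)\operatorname{Var}_\nu\big(v(S)\mid S\in A_j\big).\tag{14}$$

Given $K=k$, the density of $(S,Y)$ is $\nu(s)\phi_{N_0}(y-t(s))$ under $\mathsf P$ and $p(y|k)\gamma(s|y,s_2)$ under $\mathsf Q$. The coefficient of $sy$ in $\log\gamma(s|y,s_2)$ is $(a+b)/(P_0+N_0)=\lambda/N_0$. So, where $\nu(s)>0$, the logarithm of the second density divided by the first has the form
$$\xi(s,y)=f(s)+g(y)-\frac{v(s)y}{N_0},\tag{15}$$
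with $f$ finite and $g$ continuous.

Let $\Phi(z)=e^z-1-z\ge0$. Under $\mathsf P$ given $K=k$, we have $\mathbb E[-\xi]=J(k)$ and $\mathbb Ee^\xi\le1$. Thus
$$J(k)\ge\mathbb E\,\Phi(\xi).\tag{16}$$
It suffices to bound the contribution to (16) of one set $A=A_j$ with $\nu(A)>0$.

Choose $t_0\in t(A)$ and write $y=t_0+w$. For $s\in A$,
$$\phi_{N_0}(y-t(s))\ge\omega(w):=\phi_{N_0}(|w|+\delta)\,\mathbf 1\{|w|\le\delta^{-1/2}\}.$$
Put
$$M=\int w^2\omega(w)\,dw,\qquad\theta=\min\Big\{1,\frac{N_0}{4\sqrt\delta}\Big\},\qquad\eta=\frac{\theta\sqrt\delta}{N_0}\le\frac14.$$
Let $\tilde v=v-\mathbb E_\nu[v\mid A]$ and $\zeta(s,w)=-\theta\tilde v(s)w/N_0$. Then $|\zeta|\le\eta$ for $s\in A$ and $w$ in the support of $\omega$.

The convex conjugate of $\Phi$ is $(1+\zeta)\log(1+\zeta)-\zeta$. By Taylor's theorem it is at most $\zeta^2/(2(1-\eta))$ for $|\zeta|\le\eta$. Hence
$$\Phi(\xi)\ge\zeta\xi-\frac{\zeta^2}{2(1-\eta)}.$$

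Integrate this inequality first against $\omega(w)\,dw$. Since $\omega$ is even, the terms of (15) that do not depend on $w$ drop out:
$$\int\omega\,\zeta\,\xi\,dw=-\frac{\theta\tilde v(s)}{N_0}\int w\,\omega(w)\,g(t_0+w)\,dw+\frac{\theta M}{N_0^2}\tilde v(s)v(s).$$
Now integrate over $A$ against $\nu$. The first term vanishes because $\tilde v$ has mean zero on $A$. We obtain (14) with
$$\kappa(\delta)=\frac M{N_0^2}\Big(\theta-\frac{\theta^2}{2(1-\eta)}\Big)>0.$$
As $\delta\to0$, we have $M\to N_0$, $\theta\to1$ and $\eta\to0$. This proves the claim.

**Step 3. $V$ is nearly a function of $K$.** For $B>0$, apply (14) to the single set
$$A(k)=\{s:|s|\le B,\ |x(u,s)|\le B\},$$
with $\delta_B=2B(1+|b|+|\alpha|)$. Let $\bar V(k)$ be the conditional mean of $v(S)$ on $A(k)$, or zero if this set is null. Averaging over $K$ gives
$$\mathbb E\big[(V-\bar V(K))^2\,\mathbf 1\{|S|\le B,|X|\le B\}\big]\le\Delta/\kappa(\delta_B).$$

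Let $B=B_n\to\infty$ slowly enough that the right side tends to zero. By (9), $\mathbb EX_n^2$ is bounded, so $V-\bar V(K)\to0$ in probability. We can therefore choose positive numbers $\tau_n\to0$ such that the events
$$\mathcal G_n=\{|V-\bar V(K)|\le\tau_n\}$$
have probability tending to one.

**Step 4. Construction of $X^*$.** Partition $\mathbb R$ into intervals $I_j$ of length $\sqrt{\tau_n}$, and set
$$A_j(k)=\{s\in I_j:|v(s)-\bar V(k)|\le\tau_n\}.$$
On each of these sets, $v$ and $t=v+\lambda s$ have oscillation at most $\delta_n=2\tau_n+|\lambda|\sqrt{\tau_n}$, which tends to zero.

Let $\hat V(k,j)$ be the conditional mean of $v(S)$ on $A_j(k)$, or $\bar V(k)$ if this set is null. In both cases $|\hat V(k,j)-\bar V(k)|\le\tau_n$. Define
$$X^*=\hat V(K,j)-\alpha S\qquad\text{when }S\in I_j.$$
Then $X-X^*=V-\hat V(K,j)$. Averaging (14) over $K$ gives
$$\mathbb E[(X-X^*)^2\mathbf 1_{\mathcal G_n}]\le\frac{\Delta_n}{\kappa(\delta_n)}=(2N_0+o(1))\Delta_n.$$

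**Step 5. The law of $X^*$.** By (10), $X+W$ converges in law to $\mathcal N(0,P+N_0)$. Dividing characteristic functions shows that $X$ converges in law to $\mathcal N(0,P)$. By Step 3, so does
$$X^\circ=\bar V(K)-\alpha S=X-(V-\bar V(K)).$$
Since $X^\circ$ is a function of $(K,S)$, Step 1 shows that it has the same limit under $\mathsf Q$.

Under $\mathsf Q$, the variable $X^\circ$ contains an independent normal summand of variance $\alpha^2\sigma^2$. This variance is positive because $\alpha\ne0$. The characteristic functions of $X^\circ$ are therefore dominated by a fixed integrable function. Fourier inversion and Scheffé's lemma show that the $\mathsf Q$-density of $X^\circ$ tends to $\phi_P$ in $L^1$.

It remains to compare $X^*$ with $X^\circ$. We have $X^*=\bar V(K)-\alpha S^*$, where, given $K$, the variable $S^*$ is obtained from $S$ by translating each $I_j$ by at most $\tau_n/|\alpha|$.

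Let $q_k$ be the $\mathsf Q$-density of $S$ given $K=k$. It is a mixture of normal densities of variance $\sigma^2$, so $\int|q_k'|\le1/\sigma$. The variation of the function $q_k\mathbf 1_{I_j}$ is at most
$$\int_{I_j}|q_k'|+2\sup_{I_j}q_k\le3\int_{I_j}|q_k'|+\frac2{\sqrt{\tau_n}}\int_{I_j}q_k.$$
Translating a function by $h$ changes it in $L^1$ by at most $|h|$ times its variation. Summing over $j$, the conditional densities of $S^*$ and $S$ differ in $L^1$ by at most
$$\frac{\tau_n}{|\alpha|}\Big(\frac3\sigma+\frac2{\sqrt{\tau_n}}\Big),$$
which tends to zero uniformly in $k$.

Thus the law of $X^*$ tends to $\mathcal N(0,P)$ in total variation under $\mathsf Q$. Since $X^*$ is a function of $(K,S)$, Step 1 gives the same conclusion under $\mathsf P$. ∎

### Appendix C. Proof of Lemma 3

This is the classical converse to (3), adapted to allow an exceptional event.

Let $g_m$ be the density of the absolutely continuous part of the measure $\mathsf P(X_m^*\in\cdot\,,\mathcal G_m)$. Then $g_m\to\phi_P$ in $L^1$. Fix disjoint bounded intervals $H_1,\dots,H_\ell$ and numbers $0<h_i<\inf_{H_i}\phi_P$. The sets
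$$E_i=\{x\in H_i:g_m(x)\ge h_i\}$$
have Lebesgue measures $|E_i|\to|H_i|$.

Let $m_i$ be one plus the number of points of $\mathcal A_m$ in $H_i$. The part of $H_i$ within distance $z$ of $\mathcal A_m$ has measure at most $2zm_i$. Therefore
$$\int_{E_i}\operatorname{dist}(x,\mathcal A_m)^2dx\ge\int_0^\infty2z\,(|E_i|-2zm_i)^+dz=\frac{|E_i|^3}{12m_i^2}.$$
Since $\sum_i m_i\le m+\ell$, Hölder's inequality gives
$$\mathbb E[\operatorname{dist}(X_m^*,\mathcal A_m)^2\mathbf 1_{\mathcal G_m}]\ge\sum_i\frac{h_i|E_i|^3}{12m_i^2}\ge\frac{\big(\sum_ih_i^{1/3}|E_i|\big)^3}{12(m+\ell)^2}.$$
Multiply by $m^2$ and let $m\to\infty$. Then let the lower sums $\sum_ih_i^{1/3}|H_i|$ approach $\int\phi_P^{1/3}$. ∎

### Appendix D. Proof of Lemma 4

Constants here depend only on the channel, and $m$ is large.

**Step 1. A discrete Gaussian input.** Put $d=m^{-1/2}$ and
$$\mathcal A=\{jd:j\in\mathbb Z,\ |j|\le(m-1)/2\}.$$
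Let $\mu(x)=d\,\phi_P(x)/\Sigma$ on $\mathcal A$, where $\Sigma$ is the normalizing constant. Define the law
$$\bar{\mathsf P}=\mu(x)\,\gamma(s,s_2,y|x).$$
Given $(X,S)$, this law generates $(S_2,Y)$ according to the true channel. Its $S$-marginal need not be Gaussian.

By Poisson summation, for every fixed variance $\sigma^2$ and every real $x_0$,
$$\Big|d\sum_{j\in\mathbb Z}\phi_{\sigma^2}(jd-x_0)-1\Big|\le2\sum_{l\ge1}e^{-2\pi^2l^2\sigma^2m}.\tag{17}$$
Apply Poisson summation also to $x^2\phi_P(x)$, and bound the Gaussian tails beyond $\sqrt m/3$. This shows that $\Sigma-1$ and $\mathbb E_\mu X^2-P$ are exponentially small.

The density $\gamma(x|s,y)$ is normal with a fixed positive variance. By (17), there is therefore $c_0>0$ such that, with $\epsilon=e^{-c_0m}$,
$$\frac{\bar p(s,y)}{\gamma(s,y)}=\frac d\Sigma\sum_{x\in\mathcal A}\gamma(x|s,y)\le1+\epsilon\quad\text{for all }s,y.\tag{18}$$
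Decreasing $c_0$ if necessary, all second moments of $(X,S)$ under $\bar{\mathsf P}$ are within $O(\epsilon)$ of those under $\gamma$. The relative entropy in (8) is at most $\mathrm{KL}(\bar{\mathsf P}_{SY}\|\gamma_{SY})\le\log(1+\epsilon)$. Hence
$$I_{\bar{\mathsf P}}(X;Y|S)\ge C-O(\epsilon).\tag{19}$$

**Step 2. Meeting the constraints exactly.** Put $\eta=\sqrt\epsilon$ and
$$\chi(s)=\frac{\phi_1(s)-(1-\eta)\bar p(s)}{\eta}=\bar p(s)+\frac{\phi_1(s)-\bar p(s)}\eta.$$
By (18), $\bar p(s)\le(1+\epsilon)\phi_1(s)$. Thus $\chi$ is a probability density and $\|\phi_1-\bar p\|_1\le2\epsilon$. It follows that $\chi\to\phi_1$ in $L^1$. The second moment of $\chi$ is $1+O(\eta)$, so $S^2$ is uniformly integrable under these densities.

Let $F$ be a Bernoulli variable with mean $\eta$. If $F=0$, draw $(X,S)$ from $\bar{\mathsf P}$. If $F=1$, draw $S$ from $\chi$ and draw $X\in\mathcal A$ from a kernel chosen below. Then $S$ is exactly standard normal. Generate $(S_2,W)$ from $S$ as in the channel.

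To obtain $\mathbb EX^2=P$ and $\mathbb E[XS]=a$, the pair
$$\big(\mathbb E[X^2|F=1],\ \mathbb E[XS|F=1]\big)$$
must equal a specified point at distance $O(\eta)$ from $(P,a)$. Since $a^2<P$, we can fix a triangle containing $(P,a)$ in its interior whose vertices $(p_i,e_i)$ satisfy $e_i^2<p_i$.

For each vertex, round $e_iS+\sqrt{p_i-e_i^2}\,G$ to the nearest point of $\mathcal A$, with $G$ independent of $S$. Rounding a number $z$ causes an error of at most $d+|z|\mathbf 1\{|z|>\sqrt m/3\}$. By uniform integrability, this error tends to zero in mean square. The three resulting moment pairs therefore tend to the vertices. For large $m$, a mixture of the three kernels gives the specified point exactly, and the input is admissible.

**Step 3. The rates.** Since $F\to(X,S)\to Y$,
$$I(X;Y|S)\ge I(X;Y|S,F)\ge(1-\eta)\,I_{\bar{\mathsf P}}(X;Y|S).$$
With (19), this proves $C-\overline C_m\le e^{-cm}$.

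Now let $\alpha=0$. The coefficient of $xs$ in $\log\gamma(x,s,s_2,y)$ is $a/P_0-b/N_0=0$. So $X\to(Y,S_2)\to S$ is a Markov chain under $\gamma$. It remains one under $\bar{\mathsf P}$, which changes only the weight of $x$. Therefore
$$H_{\bar{\mathsf P}}(X|Y,S_2)=H_{\bar{\mathsf P}}(X|Y,S_2,S)=H_{\bar{\mathsf P}}(X|Y,S).$$

Take $U=X$ when $F=0$, and let $U$ be an erasure symbol when $F=1$. Then
$$\begin{aligned}R&=H(U|S)-H(U|Y,S_2)\\&\ge H(U|S,F)-H(U|Y,S_2,F)-H(F)\\&=(1-\eta)\,I_{\bar{\mathsf P}}(X;Y|S)-H(F).\end{aligned}$$
Since $H(F)=O(\eta\log(1/\eta))$, we obtain $C-C_m\le e^{-cm}$, after decreasing $c$ if necessary.

**Step 4. The exponential lower bound.** We use the trigonometric moment method of [7]. Take any admissible $m$-point input and put $\Delta'=C-I(X;Y|S)$. Either $\Delta'$ exceeds a positive constant, or (9) and (10) hold. In the latter case,
$$|\mathbb Ee^{i\omega X}-e^{-P\omega^2/2}|\le\sqrt{2\Delta'}\,e^{N_0m/2}\qquad\text{for }|\omega|\le\sqrt m.$$

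By linear algebra, there is a function
$$T(x)=\sum_{j=0}^mz_je^{ijx/\sqrt m},\qquad\sum_j|z_j|^2=1,$$
that vanishes on the constellation. Thus $\mathbb E|T(X)|^2=0$. Parseval's identity on $[-\pi\sqrt m,\pi\sqrt m]$ gives the first inequality below, and expanding $|T|^2$ gives the second:
$$2\pi\sqrt m\,\phi_P(\pi\sqrt m)\le\int|T|^2\phi_P\le(m+1)\sqrt{2\Delta'}\,e^{N_0m/2}.$$
Hence $\Delta'\ge e^{-c'm}$. ∎

### Appendix E. Proof of Corollary 3

**(i)** Let $\psi(G)$ be $\sigma_dG$ rounded to $d\mathbb Z$. By continuity, we can choose $\sigma_d$ within $d/2$ of $\sqrt P$ so that $\mathbb E\psi(G)^2=P$. The fractional part of $\sigma_dG/d$ tends in law to the uniform distribution. Hence
$$D=\min_t\mathbb E(\psi(G)-tG)^2\le(1+o(1))\,d^2/12,$$
and Lemma 1 gives the upper bound.

For the converse, apply Lemma 2 to nearly optimal schemes along any sequence $d\to0$. The function $d^{-2}\operatorname{dist}(x,d\mathbb Z)^2$ is bounded by $1/4$, and its mean under $\mathcal N(0,P)$ tends to $1/12$. Convergence in total variation therefore gives
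$$\mathbb E[\operatorname{dist}(X^*,d\mathbb Z)^2\mathbf 1_{\mathcal G}]=(1+o(1))\,d^2/12.$$
The lower bound follows.

**(ii)** A symmetric uniform $m$-level quantizer of $G$ with step $8\sqrt{\log m}/m$ has mean square error $O(m^{-2}\log m)$. Rescaling it to power $P$ and applying Lemma 1 gives the upper bound.

For the converse, it suffices to consider schemes with loss at most $1/m$. Put $y=\sqrt{(P+N_0)(\log m)/2}$. By (10) and the Gaussian tail estimate,
$$\mathsf P(W>y-\max\mathcal A)\ge\mathsf P(X+W>y)\ge m^{-1/4+o(1)}.$$
It follows that
$$\max\mathcal A\ge\big(\sqrt{P+N_0}-\sqrt{N_0}-o(1)\big)\sqrt{(\log m)/2}.$$
The same bound holds for $-\min\mathcal A$. The spacing $d$ is therefore at least a constant times $\sqrt{\log m}/m$.

Under $\mathcal N(0,P)$, the probability of lying within distance $z$ of a grid of spacing $d$ is at most $2z(1/d+\phi_P(0))$. This is at most $1/2$ when $z$ is a sufficiently small constant multiple of $\min\{d,1\}$. Lemma 2 now shows that the loss is at least a constant times $\min\{d,1\}^2$, which is $\Omega(m^{-2}\log m)$. ∎
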